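# Selective Classification Without Trusting the Confidence-Rate Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Geifman and El-Yaniv asked for a selective classifier of maximal coverage whose risk is below a target with probability $1-\delta$, with no assumption on the confidence-rate function. We ask how many labels could be saved by knowing that this function ranks instances correctly. To first order in $\log(1/\delta)$ the answer is none, provided that acceptance may be randomized. We give one algorithm that is valid for every distribution. Whenever the ranking is correct, it matches the sample complexity of the best algorithm that assumes so, including the leading constant. Distribution-free algorithms that return a threshold cannot do this. For example, there are correctly ranked distributions on which $m$ labels give our method coverage of order $\sqrt{\log(1/\delta)/m}$, while thresholds are limited to order $\log(1/\delta)/m$.

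## 1 Introduction

A classifier that may abstain needs a way to rank its own predictions. Geifman and El-Yaniv [10] rank them by a confidence score, such as the softmax response. Their SGR algorithm then uses a labeled sample to set a threshold for a desired risk. They want the score to rank instances coherently, but they do not assume that it does. How much coverage does this caution cost?

When the distribution is known and the ranking is correct, thresholds are optimal [7]. The finite-sample methods for this problem that we know of also return thresholds. Risk-controlling prediction sets [6] require a monotone risk, and Learn then Test [4] removes that requirement by multiple testing. Li and Imai [13] use a confidence band over all thresholds. Recent work treats non-monotone losses in expectation [2, 3], and the converse task of refuting that any rule in a menu meets a target [8].

The closest idea comes from policy learning, where a policy can be chosen for its chance of passing a significance test [14]. Bastani, Bastani and McLaughlin [5] show, for known outcome distributions and a fixed test, that the best trade-offs between value and significance use randomized policies. We also use betting tests for a bounded mean [15] and the duality between log-optimal bets and Kullback–Leibler projections [12].

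In this paper we find the sample complexity of the problem in [10] for each correctly ranked distribution, over all algorithms. As $\delta\to0$, reaching coverage $c$ takes $(1+o(1))\log(1/\delta)/D(c)$ labels, where $D(c)$ is the value of an explicit concave program. The lower bound holds for algorithms that assume a correct ranking and are tuned to the distribution. The upper bound is attained by a single algorithm that assumes nothing. For a fixed risk target, the finite-sample bounds agree within a constant factor whenever $\delta\le\min\{c,1/16\}$.

The reason is that the least favorable distribution for randomized selection is itself correctly ranked. The assumption therefore fails to exclude it. For thresholds the situation is different: they can need a factor of order $1/c$ more labels.

## 2 Problem Setting

Fix a classifier $f$ and a confidence-rate function. A labeled example yields a score $\kappa\in\mathbb R$ and a 0/1 loss $\ell$. Let $P$ be the unknown law of $(\kappa,\ell)$, and let $S_m$ be an i.i.d. sample of size $m$.

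A *selection function* is a measurable $g:\mathbb R\to[0,1]$. As in [9], an instance is accepted with probability $g(\kappa)$. A *threshold* is the indicator of an upper half-line. Coverage and selective risk are
$$\phi(g)=E[g(\kappa)],\qquad R(g)=E[\ell\,g(\kappa)]/\phi(g).$$

Fix a risk target $r\in(0,1/2]$ and $\delta\in(0,1)$. Put
$$L=\log(1/\delta),\qquad \rho=\frac r{1-r},\qquad Z=\frac{r-\ell}{1-r}\in\{\rho,-1\}.$$
Call $g$ *safe* if $E[gZ]\ge0$, that is, if $R(g)\le r$ or $\phi(g)=0$. An algorithm, possibly randomized, maps $S_m$ to a selection function. It is *valid* for a class of distributions if, under each of them, its output is unsafe with probability at most $\delta$. It *reaches coverage $c$* when its output has $\phi(g)\ge c$.

Call $P$ *coherent* if $\kappa$ has no atoms and $P(\ell=1\mid\kappa)$ is nonincreasing in $\kappa$. For such a $P$ we replace the score by its upper quantile $u$, which is uniform on $(0,1)$. Small $u$ means high confidence, and $\eta(u)=P(\ell=1\mid u)$ is nondecreasing. Integrals are with respect to $du$.

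## 3 Soft Selection with Guaranteed Risk Control

In this section $P$ is arbitrary. For $w:\mathbb R\to[0,1]$, let
$$K(w)=\sum_{i=1}^m\log\bigl(1+w(\kappa_i)Z_i\bigr).$$
This is the log-wealth of a gambler who stakes a fraction $w(\kappa_i)$ on the $i$th prediction being correct.

**Algorithm 1 (Soft-SGR).**

1. For $j=1,\dots,1+\lceil\frac12\log_2m\rceil$, set
$$\lambda_j=\min\{1,2^{j-1}/\sqrt m\},\qquad B_j=\bigl(\sqrt{L+j}+\sqrt{3j+7}\bigr)^2.$$
2. Call $g$ *certified* if it is nondecreasing in $\kappa$ and $K(\lambda g)\ge B_j$ for some $j$ and some $\lambda\in[0,\lambda_j]$.
3. Output a certified $g$ that maximizes the empirical coverage $\frac1m\sum_i g(\kappa_i)$. Extend it off the sample as a monotone step function with no new values. If nothing is certified, output $g\equiv0$.

The maximum exists by compactness. For each $j$, deciding whether empirical coverage $c$ is attainable is a convex feasibility problem in $\lambda$ and the numbers $w_i=\lambda g(\kappa_i)$.

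The analysis uses a classical result of Sparre Andersen and Spitzer.

**Lemma 3.1** (see [1, Theorem 1 and Corollary 3]). *Consider the greatest convex minorant of an $m$-step random walk with i.i.d. continuous increments. The multiset of pairs (length, increment) of its faces has the following law. The lengths are the cycle lengths of a uniform permutation of $m$ elements. Given these, the increments are independent, and a face of length $n$ has the increment of an $n$-step walk.*

The next lemma bounds the likelihood ratio of a decreasing density against the uniform one. The method of spacings and convex minorants is that of Groeneboom and Pyke [11], who studied such statistics asymptotically.

**Lemma 3.2.** *Let $V_1,\dots,V_m$ be i.i.d. uniform on $(0,1)$ and let $0<\lambda\le1$. Let $G(\lambda)$ be the supremum of $\sum_i\log h(V_i)$ over nonincreasing densities $h$ with $|h-1|\le\lambda$. With $A=7+2\log_+(4\lambda^2m)$, for every $x>0$,*
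$$\Pr\{G(\lambda)\ge(\sqrt x+\sqrt A)^2\}\le e^{-x}.$$

**Proof.** Write the order statistics as $V_{(i)}=\Gamma_i/\Gamma_{m+1}$, where $\Gamma_i=E_1+\dots+E_i$ and the $E_i$ are independent standard exponentials. Put $v_i=h(V_{(i)})-1$. Monotonicity and $\int(h-1)=0$ give $\sum_{i\le m}v_iE_i\le\lambda E_{m+1}$. Hence
$$\sum_i\log h(V_i)\le E_{m+1}+\sum_{i\le m}\bigl[\log(1+v_i)-v_iE_i\bigr].$$
The $v_i$ are nonincreasing. By summation by parts, $\sum v_iE_i$ can only decrease when the $E_i$ are replaced by the increments of the convex minorant of $(\Gamma_i)_{0\le i\le m}$. Therefore
$$G(\lambda)\le E_{m+1}+\sum_{\text{faces }(n,y)}Y(n,y),\qquad Y(n,y)=\max_{|v|\le\lambda}\,[n\log(1+v)-vy]\ge0.$$

Fix $\varepsilon>0$. Let $s=1/(1+\varepsilon)$ and $b_n=Ee^{sY(n,\Gamma_n)}-1\ge0$. The Chernoff bounds for the two tails of $\Gamma_n$ give $\Pr\{Y(n,\Gamma_n)>t\}\le2e^{-t}$, so $b_n\le2s/(1-s)=2/\varepsilon$.

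Also $Y(n,\Gamma_n)\le\lambda|\Gamma_n-n|$, and $E\exp(|\Gamma_n-n|/(2\sqrt n))\le2e^{1/4}<3$. When $4\lambda^2n\le1$, convexity therefore gives $b_n\le4s\lambda\sqrt n$. Together these bounds yield
$$\sum_{n\le m}\frac{b_n}n\le4s+\frac2\varepsilon\bigl(1+\log_+(4\lambda^2m)\bigr)\le\frac{A-1}\varepsilon.$$

By Lemma 3.1 and the cycle index formula, $E\exp(s\sum_{\text{faces}}Y)$ is the coefficient of $t^m$ in $(1-t)^{-1}\exp(\sum_nb_nt^n/n)$. This coefficient is at most $\exp(\sum_{n\le m}b_n/n)$. Since $Ee^{sE_{m+1}}=1+1/\varepsilon$, we obtain $Ee^{sG(\lambda)}\le e^{A/\varepsilon}$. Markov's inequality with $\varepsilon=\sqrt{A/x}$ finishes the proof. $\square$

**Theorem 3.3 (Validity).** *For every $P$, with probability greater than $1-\delta$, every certified $g$ is safe. This holds simultaneously for all targets $r\in(0,1/2]$.*

**Proof.** Let $a=P(\ell=0)$. Using conditional quantile functions, generate $(\kappa,\ell)$ from a uniform $V$ as follows. On $(0,a)$ let $\ell=0$, with $\kappa$ nonincreasing in $V$. On $(a,1)$ let $\ell=1$, with $\kappa$ nondecreasing in $V$.

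Let $w=\lambda g$, with $g$ nondecreasing in $\kappa$ and $0<\lambda\le\lambda_j$. Then $wZ$ is a nonincreasing function of $V$ on all of $(0,1)$. If $g$ is unsafe, there is $\theta\in[0,1)$ for which
$$h=1+(wZ)_+-\theta\,(wZ)_-$$
integrates to one. This $h$ is nonincreasing, $|h-1|\le\lambda_j$, and $h\ge1+wZ$. So $K(w)\le G(\lambda_j)$.

By Lemma 3.2, the probability that $G(\lambda_j)\ge B_j$ for some $j$ is at most $\sum_{j\ge1}\delta e^{-j}<\delta$. This event does not involve $r$. $\square$

In particular, the user may choose the risk target after seeing the data.

## 4 Coherent Confidence-Rate Functions

Now let $P$ be coherent. For $c\in(0,1)$, define
$$D(c)=\sup\bigl\{E\log(1+\lambda gZ):\ 0\le\lambda\le1,\ \phi(g)\ge c\bigr\}.\tag{1}$$
We consider $c$ with $D(c)>0$. Equivalently, some selection function of coverage at least $c$ has risk strictly below $r$. Write
$$\psi_u(t)=(1-\eta(u))\log(1+\rho t)+\eta(u)\log(1-t),\qquad\Psi(w)=\int\psi_u(w(u)),$$
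with $0\log0=0$. In terms of $w=\lambda g$, problem (1) maximizes $\Psi(w)$ subject to $0\le w\le\lambda\le1$ and $\int w\ge c\lambda$.

The key fact is that the dual solution of (1) is coherent, although no such constraint was imposed.

**Lemma 4.1.** *The supremum in (1) is attained, and every maximizing $g$ is, up to null sets, nonincreasing in $u$. Moreover, there is a coherent $Q$, with positive density in $u$, such that*
$$\mathrm{KL}(P\|Q)=D(c)\quad\text{and}\quad E_Q[gZ]\le0\ \text{ for every $g$ with }\textstyle\int g\ge c.$$

**Proof.** *The maximizer.* The feasible set is convex and weakly compact in $L^2\times\mathbb R$. The functional $\Psi$ is concave and, by Fatou's lemma, upper semicontinuous. So a maximizer exists. Let $(w,\lambda)$ be any maximizer; $\lambda>0$ because $D(c)>0$.

The point $w\equiv\lambda=1/2$ satisfies the coverage constraint strictly. Hence there is a multiplier $\tau\ge0$ with $\tau(\int w-c\lambda)=0$ such that $(w,\lambda)$ maximizes $\Psi(w)+\tau(\int w-c\lambda)$ over $0\le w\le\lambda\le1$.

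Thus $w(u)$ maximizes the strictly concave function $\psi_u(t)+\tau t$ on $[0,\lambda]$. Since $\psi_u'(t)$ is nonincreasing in $u$, so is $w$. Also $w<1$ wherever $\eta>0$. Define
$$q_0=\frac{1-\eta}{1+\rho w},\qquad q_1=\frac\eta{1-w},\qquad e=q_1-\rho q_0=-\psi_u'(w),$$
with $q_1=0$ where $\eta=0$. The optimality conditions are
$$e\le\tau\text{ on }I_1=\{w=\lambda\},\quad e=\tau\text{ on }I_2=\{0<w<\lambda\},\quad e\ge\tau\text{ on }I_3=\{w=0\}.\tag{2}$$
These three sets are consecutive intervals, possibly empty.

*The distribution $Q$.* After maximizing over $w$, the Lagrangian has derivative $\xi=\int(\tau-e)_+-\tau c$ in $\lambda$. So $\xi=0$ if $\lambda<1$, and $\xi\ge0$ if $\lambda=1$.

If $\xi>0$, then $I_1$ has positive length, and on it $w=1$, $\eta=0$ and $e$ is constant. In that case raise $q_1$, and hence $e$, by $\xi/|I_1|$ on $I_1$. This preserves (2). In all cases we now have
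$$\int(\tau-e)_+=\tau c.\tag{3}$$

The identity $(1+\rho w)q_0+(1-w)q_1=1$ gives $q_0+q_1=1+we>0$. By (2) and (3),
$$\int we=\tau\int w-\lambda\int(\tau-e)_+=\tau\Bigl(\int w-c\lambda\Bigr)=0.$$
So $q_\ell(u)$ is the density of a probability law $Q$, and $\mathrm{KL}(P\|Q)=\Psi(w)=D(c)$. If $\int g\ge c$, then by (3)
$$E_Q[gZ]=-\int ge\le-\tau\int g+\int(\tau-e)_+\le0.$$

*Coherence.* On each of $I_1$ and $I_3$ the function $w$ is constant and $e$ is nondecreasing. With (2), this shows that $e$ is nondecreasing on $(0,1)$. Finally,
$$Q(\ell=1\mid u)=r+(1-r)\frac e{1+we}.$$
The fraction is increasing in $e$ and nonincreasing in $w$, so it is nondecreasing in $u$. $\square$

**Theorem 4.2 (Lower bound).** *Suppose an algorithm is valid for the coherent distributions and, under $P$, reaches coverage $c$ with probability at least $1-\beta$. Then*
$$mD(c)\ge(1-\beta)L-\log2.$$

**Proof.** Obtain $Q_\theta$ from $Q$ by independently setting $\ell=1$ with probability $\theta\in(0,1/2)$. Then $Q_\theta$ is coherent and $\mathrm{KL}(P\|Q_\theta)\le D(c)-\log(1-\theta)$. Every $g$ with $\int g\ge c$ is unsafe under $Q_\theta$, because
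$$E_{Q_\theta}[gZ]=(1-\theta)E_Q[gZ]-\theta E_Q[g]<0.$$
The event that the output has $\int g\ge c$ thus has probability at least $1-\beta$ under $P$ and at most $\delta$ under $Q_\theta$. By data processing, $m\,\mathrm{KL}(P\|Q_\theta)\ge(1-\beta)L-\log2$. Let $\theta\to0$. $\square$

**Theorem 4.3 (Upper bound).** *For every $\varepsilon>0$ there is $C_0=C_0(r,\varepsilon)$ with the following property. For every coherent $P$ and all $c,\beta\in(0,1)$, Soft-SGR reaches coverage $c$ with probability at least $1-\beta$ whenever*
$$mD(c)\ge(1+\varepsilon)L+C_0\log\frac4{c\beta}.$$

**Proof.** It suffices to take $\varepsilon<1/6$ and prove the claim with $(1+\varepsilon)/(1-3\varepsilon)$ in place of $1+\varepsilon$. Constants $C$ depend only on $r$ and $\varepsilon$. Put $D=D(c)$ and $b=\log(4/(c\beta))$. We may assume $mD\ge16b$.

Let $(g,\lambda)$ maximize (1). From now on write $c$ for $\int g$, keeping $b$ and $D$ fixed. This only increases $c$. Let $\sigma=\|g\|_2\ge c$, and let $z(u)=E[Z\mid u]\in[-1,1]$, which is nonincreasing. Then
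$$0<D\le\lambda\int gz\le c,\qquad\lambda^2\sigma^2\le2D/r^2.\tag{4}$$
The first part follows from $\log(1+x)\le x$. For the second, $t\mapsto\Psi(t\lambda g)$ vanishes at $0$ and is maximized over $[0,1]$ at $1$. Its second derivative is at most $-r^2\lambda^2\sigma^2$, because $|Z|/(1+t\lambda gZ)\ge r$.

*Step 1: enlarging $g$.* We make room for the error in estimating coverage. Let $\Delta=4\sqrt{cb/m}$, so that $\Delta\le c$. We construct $h\ge0$ such that $\tilde g=g+h$ is a selection function, nonincreasing in $u$, with coverage $\min\{1,c+\Delta\}$ and
$$-\lambda\int hz\le C\sqrt{Db/m},\qquad\lambda^2\int h\tilde g\le C\sqrt{Db/m}.\tag{5}$$

If $c\ge1/2$, take $h=\theta(1-g)$ with the appropriate $\theta\in[0,1]$. Both left sides of (5) are at most $\lambda\Delta$, and $\lambda\le2\lambda\sigma\le C\sqrt D$.

If $c<1/2$, take $h=\theta(1-g)\mathbf 1_{(0,2c)}$ with $\int h=\Delta$. Then $\theta\le\Delta/c\le1$ and $\|h\|_2^2\le\theta\Delta\le16b/m$. The second part of (5) follows from Cauchy–Schwarz, (4) and $b/m\le D$.

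For the first part, let $\zeta=(-z(2c))_+$, so that $-\int hz\le\zeta\Delta$. By (4) it suffices to show that $\zeta\le3\sigma/\sqrt c$. This is clear if $\zeta=0$ or $\sigma^2\ge c/8$. Otherwise $M=\int_0^{2c}g\le\sigma\sqrt{2c}\le c/2$, and
$$0<\int gz\le M-\zeta(c-M).$$
Hence $\zeta\le2M/c\le3\sigma/\sqrt c$.

*Step 2: certifying $\tilde g$.* Let $\tilde w=(1-\varepsilon)\lambda\tilde g$. Concavity gives $\Psi((1-\varepsilon)\lambda g)\ge(1-\varepsilon)D$. On $[0,1-\varepsilon]$ we have $\psi_u'(t)\ge z(u)-t/\varepsilon^2$. So (4) and (5) give
$$\Psi(\tilde w)\ge(1-\varepsilon)D-C\sqrt{Db/m},\qquad\int\tilde w^2\le CD.$$
Since $|\log(1+\tilde wZ)|\le\tilde w/\varepsilon$, Bernstein's inequality shows that, with probability at least $1-e^{-b}$,
$$K(\tilde w)\ge(1-\varepsilon)mD-C\sqrt{mDb}-Cb\ge(1-2\varepsilon)mD-Cb.$$

Let $j$ be the least index with $\lambda_j\ge\lambda$. By (4), $\lambda\sqrt m\le\sqrt{2mD}/(rc)$, so $j\le C(\log(mD)+b)$. Therefore
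$$B_j\le(1+\varepsilon)L+Cj\le(1+\varepsilon)L+\varepsilon mD+Cb.$$
For $C_0$ large enough, $K(\tilde w)\ge B_j$, and $\tilde g$ is certified.

*Step 3: the output.* If $\tilde g\equiv1$, the output has empirical coverage one and so is identically one. Otherwise $\phi(\tilde g)=c+\Delta\le2c$. By the Chernoff bound, with probability at least $1-e^{-b}$ the empirical coverage of $\tilde g$ is at least $c+\Delta/2$. The same then holds for the output.

Let $\alpha=\sqrt{b/(cm)}\le1$. With probability at least $1-2e^{-b}$,
$$\#\{i:u_i\le t\}\le(1+\alpha)mt+b/\alpha\quad\text{for all }t.\tag{6}$$
Indeed, for a Poisson process $N$ of rate $m$, Ville's inequality for $\exp(\alpha N(t)-(e^\alpha-1)mt)$ bounds the failure probability by $e^{-b}$. Failure persists when points are added, and $\Pr\{N(1)\ge m\}\ge1/2$.

Integrate (6) over the level sets of a selection function that is nonincreasing in $u$. If its true coverage is below $c$, its empirical coverage is below $(1+\alpha)c+b/(\alpha m)=c+\Delta/2$. So the output has coverage at least $c$. The total failure probability is at most $4e^{-b}\le\beta$. $\square$

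Let $m_{\rm soft}$ be the least $m$ at which Soft-SGR reaches coverage $c$ under $P$ with probability at least $1-\beta$. Let $m_{\rm coh}$ be the least $m$ at which some algorithm valid for the coherent distributions does so. That algorithm may depend on $P$, $c$ and $\beta$.

**Corollary 4.4.** *For fixed $P$, $c$ and $\beta$, as $\delta\to0$,*
$$m_{\rm soft}\sim m_{\rm coh}\sim\frac{\log(1/\delta)}{D(c)}.$$
*If $\beta=1/4$ and $\delta\le\min\{c,1/16\}$, then $m_{\rm coh}\le m_{\rm soft}\le C\,m_{\rm coh}$, where $C$ depends only on $r$.*

**Proof.** Everything follows from Theorems 3.3, 4.2 and 4.3, except that we must remove the factor $1-\beta$ from the asymptotic lower bound. By Theorem 4.2, $m\to\infty$. By the law of large numbers, the log-likelihood ratio of $P^m$ to $Q_\theta^m$ is at most $m(D(c)+2\theta)$ with $P$-probability tending to one. Hence $\delta\ge(1-\beta-o(1))e^{-m(D(c)+2\theta)}$, and $\theta$ is arbitrarily small. $\square$

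## 5 Comparison with Thresholds

Let $R_c=\frac1c\int_0^c\eta$ be the risk of the threshold of coverage $c$. Let $T(c)=c\,\mathrm{kl}(R_c\|r)$, where $\mathrm{kl}$ is the binary relative entropy.

**Proposition 5.1.** *Let $P$ be coherent, with $R_c<r\le\eta(u)$ for all $u>c$.*

*(a) Suppose an algorithm is valid for all distributions, always outputs a threshold, and reaches coverage $c$ under $P$ with probability at least $1-\beta$. Then $mT(c)\ge(1-\beta)L-\log2$.*

*(b) We have $T(c)\le D(c)\le4T(c)/(r^2c)$. The first inequality is strict if $\eta$ is continuous at $c$.*

**Proof.** (a) On $(0,c)$, rescale the errors to total mass $rc$ and the correct examples to total mass $(1-r)c$. If $R_c=0$, spread the error mass uniformly. The resulting law $Q$ has $\mathrm{KL}(P\|Q)=T(c)$. Every threshold with $\int g\ge c$ has $E_Q[gZ]\le0$. Now argue as in Theorem 4.2.

(b) The choice $g=\mathbf 1_{(0,c)}$, $\lambda=1-R_c/r$ has value $T(c)$ in (1). Suppose it is optimal and $\eta$ is continuous at $c$. Then $\lambda<1$, and letting $u\to c$ from both sides in (2) gives $\psi_c'(\lambda)\ge\psi_c'(0)$. This contradicts strict concavity.

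For the second inequality, (4) gives $D(c)\le2(\int gz)^2/(r\sigma)^2$ for a maximizing $g$. Since $z$ is nonincreasing,
$$\frac{\int gz}\sigma\le\frac{\int gz}{\int g}\le\frac{r-R_c}{1-r}\le2(r-R_c).$$
Pinsker's inequality finishes the proof. $\square$

So under these conditions, continuity at $c$ already makes every distribution-free threshold method suboptimal in the leading constant. The next two examples show that the loss can be large.

### 5.1 A Small Reliable Region

Let $\delta\le c\le1/16$. Take $\eta=0$ on $(0,c^2)$ and $\eta=r$ elsewhere. Let $g=1$ on $(0,c^2)$ and $g=c$ elsewhere. Then $E[gZ]=\rho c^2$ and $E[g^2Z^2]\le2\rho c^2$. Taking $\lambda=1/4$ and using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get
$$D(c)\ge\rho c^2/8.$$
On the other hand, bounding $\mathrm{kl}$ by the $\chi^2$ divergence gives $T(t)\le\rho c^4/t$ for $t\ge c^2$.

For fixed $r$, Soft-SGR therefore reaches coverage $c$ with probability $3/4$ from $m=\Theta(L/c^2)$ labels. Distribution-free threshold methods need $\Omega(L/c^3)$. With the same $m$, they cannot reach coverage beyond $O(c^2)$ with probability $1/2$. These are the orders $\sqrt{L/m}$ and $L/m$ stated in the abstract. The gap arises because a threshold of coverage $c$ is assessed on about $cm$ examples, while $g$ is assessed on all $m$.

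### 5.2 An Ideal Confidence-Rate Function

The ideal score of [10] ranks every correct prediction above every error. So let $\eta=0$ on $(0,a)$ and $\eta=1$ on $(a,1)$, with $0<a<1-r$. The largest safe coverage is $c^*=a/(1-r)$.

For $a<c<c^*$, compare the threshold of coverage $c$ with the function equal to $1$ on $(0,a)$ and to $(c-a)/(1-a)$ elsewhere. Both have $E[gZ]=c^*-c$. By Taylor expansion, as $c\uparrow c^*$,
$$\max_\lambda E\log(1+\lambda gZ)\sim\frac{(c^*-c)^2}{2E[g^2Z^2]}.$$
The second moment tends to $\rho^2a/r$ for the threshold and to $\rho^2a/(1-a)$ for the other function. Hence
$$\liminf_{c\uparrow c^*}\frac{D(c)}{T(c)}\ge\frac{1-a}r.$$
Take a classifier with 25% error and a target of 2%. In the limit $\delta\to0$ and then $c\uparrow c^*$, distribution-free threshold methods need at least 12.5 times as many labels as Soft-SGR.

## 6 Concluding Remarks

To first order, knowing that the confidence-rate function is coherent saves no labels. Randomized acceptance achieves what that knowledge would, and its guarantee survives when the ranking is wrong.

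The results are theoretical. The values $B_j$ are conservative, and we make no claim of a gain at the sample sizes used in [10]. Because the law of $G(\lambda_j)$ does not depend on $P$, its exact quantiles could be used instead.

Two questions remain open. When $\log(1/c)$ is much larger than $\log(1/\delta)$, Theorems 4.2 and 4.3 no longer match, and we do not know whether coherence helps there. It would also be interesting to know what changes when unlabeled data reveal the distribution of the score.
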